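\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{theorem*}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\W}{\mathsf W}
\newcommand{\U}{\mathcal U}
\newcommand{\red}{\mathrm{red}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\e}{\mathbf e}
\newcommand{\eps}{\varepsilon}

\title{Relaxation of the square root normal field metric:\\ unbalanced optimal transport with a volume constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
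When a closed surface in $\R^3$ is deformed, its area measure follows an admissible path of the closure constrained Wasserstein-Fisher-Rao (WFR) problem. We determine what the deformation costs beyond the transport of this measure. For the square root normal field metric, and for its variants with other weights on bending and change of area, we compute the relaxed length of every smooth path of immersed closed oriented surfaces, under varifold and Hausdorff convergence. It is the value of an unbalanced transport problem with exactly one additional affine constraint, which acts on the momentum and the source and records the enclosed volume. In particular, a path can be approximated by paths of arbitrarily small length if and only if it preserves both the area measure and the volume. For regularly homotopic immersions confined to a ball of radius $R$, we show that the geodesic distance exceeds the constrained WFR distance by $O(1/R)$. This order is attained by the eversion of the sphere, and the two distances agree when both signed volumes vanish.
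\end{abstract}

\section{Introduction}

\paragraph{Background:}
Unbalanced optimal transport compares measures by letting mass both move and grow. Its basic metric is the Wasserstein-Fisher-Rao (WFR) distance \cite{CPSV,LMS}. Bauer, Charon, Needham and Nishino \cite{BCNN} studied the variant in which every intermediate measure must satisfy an affine constraint. Their motivating example, which goes back to \cite{CP}, is the area measure of a convex body. This is the distribution of the boundary area over the normal directions, and its first moment always vanishes.

Every closed oriented surface has an area measure, and it satisfies the same \emph{closure constraint}. In shape analysis, such surfaces are compared by elastic metrics, notably the square root normal field (SRNF) metric of Jermyn, Kurtek, Klassen and Srivastava \cite{JKKS}. In practice its geodesic distance is replaced by the $L^2$ distance between normal fields. Bauer, Hartman and Klassen \cite{BHK,HBK} proved that this chordal distance is the unconstrained WFR distance between the area measures; see \cite{CI} for convex loops in the plane. Segments of normal fields do not in general come from surfaces \cite{Su}, so these results bound the length of an actual deformation only from below. In the other direction, Klassen and Michor \cite{KM} showed that features standing on a flat region can be displaced without changing the normal field.

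\paragraph{Central Goal:}
We ask for the least elastic length with which a given deformation of a closed surface can be followed, when arbitrarily small modifications of the intermediate surfaces are allowed. In other words, we compute the \textbf{relaxation} of the length functional.

\paragraph{Motivation:}
In infinite dimensions, fine structure can make a path much cheaper than the Riemannian metric suggests. The vanishing of the $L^2$ distance on shape spaces \cite{MM} is the best known example. The relaxed length is the part of the metric that survives such modifications, and it governs geodesic distances in every open region of space. It therefore measures how far the transport model of \cite{BCNN} describes surfaces that are not convex. We find that one scalar quantity is missing from that model. Including it requires an affine constraint on the momentum and the source, a type of constraint that \cite{BCNN} proposes for future study.

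\paragraph{Mathematical Model:}
Fix $\delta>0$ and a closed, connected, oriented smooth surface $M$ with a background Riemannian metric. For $w=An\in\R^3$ with $A>0$, $n\in S^2$, and for $u=A(v+\alpha n)$ with $v\perp n$, put
\[
|u|_w^2=A\,(|v|^2+\delta^2\alpha^2).
\]
The vector area density of a Lipschitz map $f:M\to\R^3$ is $w=\partial_1f\times\partial_2f$, computed in a positive orthonormal frame, and its normal is $n=w/|w|$. Its \emph{varifold}, \emph{area measure} and \emph{signed volume} are
\[
\nu_f=(f,n)_*(|w|\,dy),\qquad \mu_f=n_*(|w|\,dy),\qquad V(f)=\tfrac13\int x\cdot n\,d\nu_f(x,n).
\]
A \emph{regular homotopy} is a smooth path $(f_t)_{t\in[0,1]}$ of smooth immersions. Its \textbf{elastic length} is
\[
L(f)=\int_0^1\|\dot w\|\,dt,\qquad\text{where}\quad \|u\|^2=\int_M|u|_w^2\,dy .
\]
For $\delta=1/2$ this is the $L^2$ length of $w/\sqrt{|w|}$, that is, the SRNF length.

We now keep track only of the area measure $\mu_t$ and the volume $V_t$ of $f_t$. The \textbf{reduced speed} $|\dot f|_\red$ is the minimum of $\big(\int(|v|^2+\delta^2\alpha^2)\,dA\big)^{1/2}$ over tangent fields $v$ and functions $\alpha$ on the surface such that
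\begin{align}
\frac{d}{dt}\int_{S^2}\phi\,d\mu_t&=\int\big(\nabla\phi(n)\cdot v+\phi(n)\alpha\big)\,dA\qquad\text{for all }\phi\in C^\infty(S^2),\label{eq:ce}\\
2\,\frac{d}{dt}V_t&=\int f_t\cdot(v+\alpha n)\,dA .\label{eq:vol}
\end{align}
Equation \eqref{eq:ce} is the continuity equation of unbalanced transport on the sphere, and \eqref{eq:vol} is a single affine constraint on the momentum and the source. The \textbf{reduced length} is $L_\red(f)=\int_0^1|\dot f|_\red\,dt$.

Finally, let $\varrho(f,g)$ be the Hausdorff distance between $f(M)$ and $g(M)$ plus the bounded Lipschitz distance between $\nu_f$ and $\nu_g$. Reparametrizations are always taken isotopic to the identity.

\paragraph{Main Contributions:}
Our main result identifies the relaxed elastic length with the reduced length.

\begin{theorem*}[Relaxation; Theorem \ref{thm:main}]
Let $f$ be a regular homotopy. Every sequence of regular homotopies $g^k$ with $\sup_t\varrho(g^k_t,f_t)\to0$ satisfies $\liminf L(g^k)\ge L_\red(f)$. There is such a sequence, starting at $f_0$ and ending at reparametrizations of $f_1$, for which $L(g^k)\to L_\red(f)$.
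\end{theorem*}

Thus a regular homotopy can be followed at arbitrarily small cost exactly when it preserves the area measure and the volume. Moreover, $L$ and $L_\red$ define the same geodesic distance in every open subset of $\R^3$ (Corollary \ref{cor:main}).

Our second result compares this distance with the closure constrained WFR distance of \cite{BCNN}, which we denote by $\W$ (see Section \ref{sec:prelim} for the normalization).

\begin{theorem*}[Surfaces in a ball; Theorem \ref{thm:ball}]
Let $f_0,f_1$ be regularly homotopic immersions into an open ball of radius $R$, with areas $A_i$ and signed volumes $V_i$. Their elastic distance $d_R$ within the ball satisfies
\[
\W(\mu_{f_0},\mu_{f_1})\le d_R\le \W(\mu_{f_0},\mu_{f_1})+\frac{9\delta}{R}\Big(\frac{|V_0|}{\sqrt{A_0}}+\frac{|V_1|}{\sqrt{A_1}}\Big).
\]
If the area measures agree and the volumes differ, then $d_R$ is of exact order $1/R$ as $R\to\infty$.
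\end{theorem*}

Both results rest on Theorem \ref{thm:exchange}. It states that parallel faces of a polyhedral surface can trade area at no cost, provided that one linear condition holds. We send the area through flat channels along the edges and carry it in small closed containers. The obstructions to routing it are the \emph{parallel redrawings} of the edge graph, in the sense of rigidity theory \cite{Wh}. A triangulated surface has only translations and dilations as parallel redrawings. Translations correspond to the closure constraint, and dilations to the volume.

Several ingredients are borrowed. The use of Moser's lemma \cite{Mo} in flat regions comes from \cite{KM}. The passage from polyhedra to immersions is a quantitative form of Gromov's convex integration \cite{Gr}, with corrugations in the style of Kuiper \cite{Ku}. Our containers are related to the polyhedral chains with prescribed tangent planes of Burago and Ivanov \cite{BI}. The tiles of Section \ref{sec:relax} are modelled on Alberti's construction \cite{Al}.

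\paragraph{Future Directions:}
The paths we construct may have self-intersections, and we do not know whether Theorem \ref{thm:main} holds for embeddings. We also do not decide whether two immersions with the same area measure and the same nonzero volume are always at distance zero in a ball. This is a question about the connectivity of the level sets of $(\mu,V)$.

\section{Preliminaries}\label{sec:prelim}

We fix a smooth triangulation of $M$, and a \emph{triangulation} always means a linear subdivision of it. The \emph{$k$-fold subdivision} cuts each triangle into $k^2$ congruent ones. A \emph{piecewise immersion} is a continuous map which is a smooth immersion on each closed triangle of some triangulation. The lengths $L$ and $L_\red$ make sense for smooth paths of such maps on a fixed triangulation. All constants may depend on $\delta$ and $M$.

\subsection{The constrained WFR distance and the reduced length}
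A positive measure $\mu$ on $S^2$ is \emph{closed} if $\int n\,d\mu=0$, and \emph{spanning} if it is not carried by a great circle. The area measure of an immersion has both properties. For closed $\mu_0,\mu_1$ let
\[
\W(\mu_0,\mu_1)=\inf\int_0^1\Big(\int_{S^2}(|v|^2+\delta^2\alpha^2)\,d\mu_t\Big)^{1/2}dt,
\]
the infimum being over solutions of $\partial_t\mu+\nabla\cdot(v\mu)=\alpha\mu$ with every $\mu_t$ closed. In the notation of \cite{BCNN}, $\W=\sqrt2\,\mathrm{WFR}^{H,0}_\delta$ with $H(n)=n$.

Write $\tilde\phi$ for the $1$-homogeneous extension of a function $\phi$ on $S^2$. Stokes' theorem gives $\int_Mw=0$ and $\int_Mf\cdot\dot w=2\int_M\dot f\cdot w$. Hence, along any path,
\begin{equation}\label{eq:id}
\frac d{dt}\int\phi\,d\mu_t=\int_M\nabla\tilde\phi(w)\cdot\dot w,\qquad 2\dot V=\int_Mf\cdot\dot w .
\end{equation}
With $u=|w|(v+\alpha n)$, the definition of the reduced speed becomes
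\begin{equation}\label{eq:red}
|\dot f|_\red=\min\Big\{\|u\|:\ \int_M\nabla\tilde\phi(w)\cdot(u-\dot w)=0\ \text{ for all }\phi,\quad \int_Mf\cdot(u-\dot w)=0\Big\}.
\end{equation}
The minimizer is the orthogonal projection of $\dot w$ onto the closed span of the gradients of these linear constraints. Let $Y$ be the part of the gradient of the last constraint that is orthogonal to all the others. Then
\[
|\dot f|_\red^2=\|\dot\mu\|_\mu^2+\langle\dot w,Y\rangle^2/\|Y\|^2,
\]
where $\|\dot\mu\|_\mu$ is the WFR norm of the tangent vector $\dot\mu$, and the second term is absent if $Y=0$. So the reduced metric is a rank one modification of the WFR metric. Averaging $(v,\alpha)$ over the fibres of the Gauss map, and taking $u=\dot w$ in \eqref{eq:red}, we obtain
\begin{equation}\label{eq:chain}
\W(\mu_{f_0},\mu_{f_1})\le L_\red(f)\le L(f).
\end{equation}

\subsection{Polyhedra and pools}
A \emph{polyhedron} is a map $P:M\to\R^3$ which is affine on the triangles of a triangulation. For a triangle $\Delta$, we denote by $w_\Delta=A_\Delta n_\Delta$ the vector area of its image and by $x_\Delta$ the barycenter of its image. \emph{Degenerate} triangles, with $w_\Delta=0$, are allowed. A \emph{path of polyhedra} has a fixed triangulation, and its vertex positions are continuous semialgebraic functions of time. For such paths, \eqref{eq:id} reads $2\dot V=\sum x_\Delta\cdot\dot w_\Delta$.

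We use standard facts on semialgebraic functions \cite{BCR}: they are analytic outside finitely many points, and in a semialgebraic family the number of intervals of monotonicity is bounded. Applying the second fact to the coordinates of $w/\sqrt{|w|}$, we find that the continuous paths $w(t)$ of any semialgebraic family satisfy
\begin{equation}\label{eq:osc}
\int|\dot w|_w\,dt\le C\,(\operatorname{osc}w)^{1/2}.
\end{equation}
Here and below, $|\dot w|_w=0$ on intervals where $w\equiv0$.

\begin{definition}[Pool]
A \textbf{pool} of a path of polyhedra is a connected union $X$ of open simplices, containing at least one triangle, with the following property. At every interior time, $P_t(X)$ lies in a plane, and the triangles of $X$ are nondegenerate and have the same normal. We put $w_X=\sum_{\Delta\subset X}w_\Delta$. Given disjoint pools, the \textbf{pooled length} of the path is
\[
\int\Big(\sum_X|\dot w_X|_{w_X}^2+\sum_{\Delta\text{ in no pool}}|\dot w_\Delta|^2_{w_\Delta}\Big)^{1/2}dt .
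\]
\end{definition}

For example, two coplanar triangles with the same normal form a pool together with any piecewise linear arc that joins them and is mapped into their plane. We subdivide without comment to make such arcs simplicial.

\begin{lemma}\label{lem:perturb}
Consider a path of polyhedra with disjoint pools on a compact time interval. Assume that it is analytic, that each triangle is always or never degenerate, and that the pool conditions also hold at the endpoints. After barycentric subdivision, it is a $C^1$ limit of paths without degenerate triangles which have the same pools and agree with it on the triangles of the pools. The contribution of the formerly degenerate triangles to the length tends to zero.
\end{lemma}

\begin{proof}
Keep the old vertices and the closed triangles of the pools fixed. Displace every other new vertex by a small constant vector; if the vertex is the midpoint of an edge belonging to a pool, first project this vector to the plane of the pool. The displacements of a midpoint for which a half-edge collapses at some time form a set of dimension at most two. Once these are avoided, the same is true of the displacements of a barycenter for which a new triangle degenerates. So generic displacements work. The last assertion follows from \eqref{eq:osc}.
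\end{proof}

\section{From polyhedra to smooth immersions}\label{sec:smooth}

Let $\U$ be a $\varrho$-open set of Lipschitz maps $M\to\R^3$. For immersions $f,g\in\U$, let $d_\U(f,g)\in[0,\infty]$ be the infimum of the elastic lengths of regular homotopies in $\U$ from $f$ to a reparametrization of $g$. Fix an immersion $f_*$. Let $\mathcal S$ be the metric completion, for $d_\U$, of the set of immersions in $\U$ that are regularly homotopic to $f_*$. The next result allows us to argue with polyhedra in the rest of the paper.

\begin{proposition}\label{prop:poly}
Every polyhedron $P\in\U$ determines a point $[P]\in\mathcal S$ such that:
\begin{enumerate}
\item $[P]$ is unchanged by subdivision and depends continuously on the vertex positions;
\item for a path of polyhedra in $\U$ with disjoint pools, $d_\U([P_0],[P_1])$ is at most the pooled length;
\item if $f\in\U$ is regularly homotopic to $f_*$ and $P^k$ is its interpolant on the $k$-fold subdivision, then $[P^k]\to f$.
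\end{enumerate}
\end{proposition}

We prove it at the end of this section.

\subsection{Corrugations with uniform bounds}
For an injective linear map $\Phi$, we write $|\Phi^{-1}|$ for the inverse of its smallest singular value and call $\max(|\Phi|,|\Phi^{-1}|)$ its \emph{distortion}. The point of the next lemma is that the constant does not involve spatial derivatives of $\Phi$ or $df$.

\begin{lemma}\label{lem:corr}
For every $K$ there is $K'$ with the following property. Let $f_t:M\to\R^3$ be a smooth family of maps and $\Phi_t:TM\to\R^3$ a smooth family of fibrewise injective linear maps, with
\[
|df|,\ |d\dot f|,\ |\Phi|,\ |\Phi^{-1}|,\ |\dot\Phi|\le K .
\]
Then there is a regular homotopy $g$, uniformly as close to $f$ as we wish, with $|dg|,|dg^{-1}|,|d\dot g|\le K'$, and there is a homotopy from $\Phi$ to $dg$ through injective maps. If, for some $t$, we have $\Phi_t=df_t$ on an open set, then $g_t=f_t$ on this set and the homotopy is constant there.
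\end{lemma}

\begin{proof}
By a partition of unity we can write $\Phi-df=\sum_jv_j\,dh_j$. Here the finitely many functions $h_j$ are fixed, $v_j$ depends pointwise and linearly on $\Phi-df$, and $v_j$ is supported in a fixed compact set on which $dh_j\ne0$. By induction, it suffices to remove one term $v\,dh$ with controlled constants.

Let $X_1,X_2$ be a positive orthogonal frame with $|X_1|=1$, $dh(X_1)=0$ and $dh(X_2)=1$. A map $\Phi+b\,dh$ is injective exactly when $\Phi X_2+b$ has nonzero projection to the oriented plane $(\Phi X_1)^\perp$. Identify this plane with $\mathbb C$ so that $\Phi X_2$ projects to $1$, and let $z$ be the projection of $-v$.

The mean of $\vartheta\mapsto e^{ia\cos\vartheta}$ is the Bessel function $J_0(a)$, which decreases from $1$ to $0$ on an interval $[0,a_0]$. Choose a smooth function $a:[0,\infty)\to[0,a_0)$, vanishing near $0$, with $1/J_0(a(r))>r$. The loop
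\[
\gamma_v(\vartheta)=\frac{e^{ia(|z|)\cos\vartheta}}{J_0(a(|z|))}-1
\]
has mean zero and vanishes where $v=0$. Put $\Gamma(\vartheta)=\int_0^\vartheta\gamma_v$ and
\[
f'=f+\tfrac1N\Gamma(Nh),\qquad \Phi'=\Phi-v\,dh+d(f'-f)=\Phi+(\gamma_v(Nh)-v)\,dh+O(1/N).
\]
The time derivative of the error is also $O(1/N)$. The main term is injective, because the relevant projection is $z+e^{ia\cos\vartheta}/J_0(a)\neq0$. It is a smooth function of the base point, $\Phi$, $v$ and $\vartheta$. Its distortion and its time derivative are therefore bounded in terms of $K$. For large $N$ the same holds for $\Phi'$, and $\Phi'-df'$ is the sum of the remaining terms. Replacing $v$ by $sv$, $0\le s\le1$, in the main term, and then adding the error linearly, gives the homotopy.
\end{proof}

We take the metric induced by $f_*$ as the background metric. An injective map $\Phi:T_yM\to\R^3$ is uniquely of the form $R\circ df_*\circ S$, with $R\in SO(3)$ and $S$ symmetric and positive. A \emph{lift} of $\Phi$ over a set is a continuous choice of a unit quaternion $\psi\in S^3$ covering $R$.

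\begin{lemma}\label{lem:two}
Let $D\subset M$ be compact. The constants below depend only on $K$.
\begin{enumerate}
\item Let $f_t$ be a smooth family with $|df|,|d\dot f|\le K$. Suppose that near $D$ it consists of immersions of distortion at most $K$, with lifts depending continuously on $t$. Then there is a regular homotopy $g$ with global lifts, uniformly as close to $f$ as we wish, which agrees with $f$ and its lifts near $D$ and has bounded $|dg|,|dg^{-1}|,|d\dot g|$.
\item Let $f,g$ be immersions of distortion at most $K$ with global lifts, and suppose that the maps and their lifts agree near $D$. Then they are joined by a regular homotopy of bounded distortion and of length at most $C|M\setminus D|^{1/2}$. It is constant on $D$ and uniformly as close to $(1-t)f+tg$ as we wish.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Since $S^3$ is simply connected, $\psi_0$ extends from a neighborhood of $D$ to a smooth map $\psi'_0:M\to S^3$. Let $\chi$ be a cutoff which equals $1$ near $D$ and is supported where the hypotheses hold. Solve $\dot\psi'=\chi\,\dot\psi\psi^{-1}\psi'$ and put $S'=\chi S+(1-\chi)I$. Apply Lemma \ref{lem:corr} to the family $\Phi$ defined by $(\psi',S')$.

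(2) As $\dim M<3$, a small perturbation of $\psi_f^{-1}\psi_g$ away from $D$ omits $-1$. Thus $\psi_g=\psi_fe^{X}e^{X'}$, where $X,X'$ are smooth imaginary quaternions of norm at most $\pi$ that vanish near $D$. Apply Lemma \ref{lem:corr} to $(1-t)f+tg$ and to the family defined by $\big(\psi_fe^{tX}e^{tX'},(1-t)S_f+tS_g\big)$.
\end{proof}

By part (2) with $D=\emptyset$, the immersions having a global lift are exactly those regularly homotopic to $f_*$.

Let $P\in\U$ be a piecewise immersion with a lift on each triangle. An \emph{approximating sequence} for $P$ is a sequence of globally lifted immersions of bounded distortion which converge uniformly to $P$ and agree with $P$ and its lifts near compact sets $D_k$ with $|M\setminus D_k|\to0$. To obtain one, mollify $P$ away from $D_k$ and apply part (1). By part (2), all approximating sequences are Cauchy and have the same limit in $\mathcal S$; the connecting homotopies are $\varrho$-close to $P$, so they stay in $\U$. We denote this limit by $[P]$. For the moment it may depend on the lifts.

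\subsection{Flat bridges}
The definition of a pool also makes sense for piecewise immersions. In the pooled length, the last sum is then replaced by the integral of $|\dot w|_w^2$ outside the pools.

\begin{lemma}\label{lem:bridge}
For a smooth path $P_t\in\U$ of lifted piecewise immersions with disjoint pools, $d_\U([P_0],[P_1])$ is at most the pooled length.
\end{lemma}

\begin{proof}
It suffices to treat a short interval around each time $t_0$. Let $\eta>0$. Neither the interval nor the bounds below will depend on $\eta$. Choose a closed disc in the interior of each triangle, so that the union $D$ of the discs satisfies $|M\setminus D|<\eta$.

\emph{Step 1: flattening.} In each pool $X$ choose a compact connected set $X'$ containing its discs. Let $n_X(t)$ be the normal of the pool, and let $h_t$ be the signed distance from $P_t$ to its plane. Both $h_t$ and $\dot h_t$ are Lipschitz on $M$ and vanish on $X'$. Subtract $\chi h_tn_X$ from $P_t$, where $\chi$ is a cutoff of the distance to $X'$ at a very small scale. This keeps $dP$ and $d\dot P$ bounded and changes nothing near $D$. Now mollify away from $D$, at a still smaller scale. We obtain a smooth family $f_t$, with $df$ and $d\dot f$ bounded, which equals $P_t$ near $D$ and maps a connected neighborhood of each $X'$ into the plane of $X$. We may take these neighborhoods disjoint from each other and from the remaining discs.

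\emph{Step 2: bridging.} In each neighborhood, join the discs into a tree by disjoint smooth arcs that meet $D$ only at their ends, and do so transversally. Let $(s,r)$ be positive normal coordinates along one arc, with $s$ the arc length, and consider the plane curve $b(s)=f_{t_0}(s,0)$. For any $\eps>0$ there is a plane curve $\tilde b$ which is $\eps$-close to $b$, equals $b$ near the ends, and has speed bounded above and below. To construct it, perturb $b$ to a regular curve, insert small loops until its length on each short interval is comparable to the length of that interval, and reparametrize.

Complete $\tilde b'$ to a positive frame $(\tilde b',c)$ of the plane, of bounded distortion, with $c=\partial_rf_{t_0}$ near the ends. One further loop in $\tilde b$ adds a full turn to this frame. We can therefore arrange that the lifts given on the two discs extend along the arc. With a fixed cutoff $\chi$ and with $\eps'\ll\eps$, put
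\[
E(s,r)=\chi(r/\eps)\,(\tilde b-b)(s)+\chi(r/\eps')\,r\,\big(c(s)-\partial_rf_{t_0}(s,0)\big).
\]
Then $dE$ is bounded and $E$ vanishes near $D$. Add $O_tE$ to $f_t$, where $O_t$ is the smallest rotation taking $n_X(t_0)$ to $n_X(t)$, and do the same for every arc. For $t$ near $t_0$, the new family has bounded distortion and continuous lifts near $D$ and near the arcs. It still maps a neighborhood of each tree into its plane.

By Lemma \ref{lem:two}(1), it agrees near the discs and arcs with a regular homotopy $g_t$ satisfying uniform bounds. For each pool we thus have a connected open set $U_X$ on which $g_t$ has the normal $n_X(t)$. The area $A_X(t)$ of $g_t|_{U_X}$ differs from $|w_X(t)|$ by $O(\eta)$ in $C^1$.

\emph{Step 3: reparametrizing.} Let $a_t$ be the area density of $g_t$. Take a nonzero $\chi\in C_c^\infty(U_X)$ with $0\le\chi\le1$, and put $\bar\alpha=\int\chi\dot a/\int\chi a$. As $U_X$ is connected, the equation $\operatorname{div}(aZ)=\chi(\bar\alpha a-\dot a)$ has a solution $Z$ which is compactly supported in $U_X$ and smooth in $t$. Compose $g_t$ with the flow of $Z$. The normal on $U_X$ is unchanged, and the growth rate of the area becomes $\chi\bar\alpha+(1-\chi)\dot a/a$. As $\chi\uparrow1$, the contribution of $U_X$ to the squared speed tends to
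\[
A_X|\dot n_X|^2+\delta^2\dot A_X^2/A_X=|\dot w_X|^2_{w_X}+O(\eta).
\]
The discs outside the pools contribute what they did for $P$, and the rest of $M$ contributes $O(\eta)$. As $\eta\to0$, the maps $g_t$ form approximating sequences for $P_t$, uniformly in $t$. In particular they lie in $\U$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:poly}]
Let $P$ be a polyhedron with lifts on its nondegenerate triangles. Consider the ball of small radius $\eta$ about $P$ in the space of vertex positions. We claim that the points $[P']$ form a set of diameter $O(\sqrt\eta)$, where $P'$ runs over the nondegenerate polyhedra in this ball, with all lifts that continue the given ones.

Degeneracy of a triangle has codimension two. Hence any two such polyhedra are joined in the ball by two segments of nondegenerate polyhedra, and these have length $O(\sqrt\eta)$ by \eqref{eq:osc}. It remains to change the lift on a triangle $\Delta$ that is degenerate for $P$. The ball contains a polyhedron for which $\Delta$ has three distinct collinear vertices while all other triangles are nondegenerate. Move one vertex of $\Delta$ around a small square encircling the line through the other two. This turns $\Delta$ once, so it reverses the lift on $\Delta$ and on no other triangle. The claim now follows from Lemma \ref{lem:bridge}.

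Thus $[P]$ extends continuously to all lifted polyhedra, and it is invariant under subdivision. Consider a path whose lifts vary continuously on each triangle for as long as that triangle is nondegenerate. Lemmas \ref{lem:perturb} and \ref{lem:bridge} prove (2) on compact intervals avoiding finitely many times, and continuity gives it on the whole interval.

To see that the lifts are irrelevant, cone a nondegenerate triangle from its barycenter. Move the new vertex to a corner and back, and then to a second corner and back. The open triangle is a pool with constant vector area on each of the four legs, so the pooled length is zero. Each of the three small triangles degenerates at some time, and we may reverse its lift at that time. Hence $[P]$ does not depend on the lifts, and (1) and (2) follow. For (3), apply Lemma \ref{lem:bridge} to the linear homotopy from $P^k$ to $f$.
\end{proof}

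From now on we write $d_\U(P,P')$ for $d_\U([P],[P'])$.

\section{Exchange of area between parallel faces}\label{sec:exchange}

Within a pool, area moves between coplanar faces. The next theorem removes the requirement of coplanarity.

\begin{theorem}[Exchange of area]\label{thm:exchange}
Let $(P_t)_{t\in[0,1]}$ be a path of polyhedra in $\U$. Let $\mathcal F$ be a set of triangles which, for $0<t<1$, are nondegenerate and have normals independent of $t$. Let $m_\Delta(t)$ be semialgebraic functions, vanishing for $\Delta\notin\mathcal F$, such that
\begin{equation}\label{eq:balance}
\sum_{\Delta\in\mathcal F,\ n_\Delta=n}m_\Delta=0\quad\text{for every }n\in S^2,\qquad\qquad \sum_{\Delta\in\mathcal F}m_\Delta\,x_\Delta\cdot n_\Delta=0 .
\end{equation}
Then
\[
d_\U(P_0,P_1)\le\int_0^1\Big(\sum_\Delta|\dot w_\Delta-m_\Delta n_\Delta|^2_{w_\Delta}\Big)^{1/2}dt .
\]
\end{theorem}

The function $m_\Delta$ is the rate at which $\Delta$ receives area from the other faces. We call the second sum in \eqref{eq:balance} the \emph{work} of the exchange.

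\subsection{Thickening, grafting and buckets}
Cut every triangle by the three lines on which a barycentric coordinate equals $1/10$. This produces an inner triangle, three trapezoids and three corner parallelograms. Triangulate the quadrilaterals, and send each new vertex to the image of the nearest old vertex. The resulting polyhedron $P^\sharp$ is the \emph{thickening} of $P$. It is constant on a \emph{vertex disc} around each old vertex, it maps a \emph{band} around each old edge into the image of that edge, and it maps the inner triangles onto the old faces.

Letting the width of the cuts in the image decrease to zero gives a path from $P$ to $P^\sharp$. Along it, each nondegenerate old triangle is a pool with constant vector area. Hence $[P^\sharp]=[P]$. Observe also that deformations of a band within its edge cost nothing, since all its triangles stay degenerate.

On a disc where a polyhedron is constant, we may add any piecewise linear map that vanishes on the boundary. We call this \emph{grafting}. Every polyhedral sphere can be grafted, in any position: slit it along an edge, identify it with a smaller disc, map a surrounding annulus into that edge, and map a second annulus into a segment leading to the base point. Only degenerate triangles are added in this way. A \emph{pillow} is a grafted doubled triangle; its two faces have opposite normals.

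\begin{definition}[Bucket]
Let $(m_1,n_1),\dots,(m_k,n_k)$ be a cyclic list of nonzero numbers and unit vectors with $\sum m_in_i=0$. A \textbf{bucket} for this list is a family $(Z_\tau)_{\tau\in[0,1]}$ of simplicial maps from an oriented disc to $\R^3$, affine in $\tau$ and vanishing on the boundary, together with disjoint pools such that:
\begin{enumerate}
\item $k$ of the pools, the \emph{ports}, meet the boundary, each in one point and in the given cyclic order;
\item the $i$th port lies in the plane $n_i^\perp$, has normal $n_i$, and its area grows with $\tau$ at the rate $m_i$;
\item the other pools, and the triangles in no pool, have vector areas independent of $\tau$.
\end{enumerate}
The pool conditions are required for all $\tau\in[0,1]$. The bucket is \emph{empty} at $\tau=0$ and \emph{full} at $\tau=1$.
\end{definition}

\begin{lemma}\label{lem:bucket}
Every such list has a bucket. If the list is an analytic semialgebraic function of a parameter $t$, then locally in $t$ so is the bucket.
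\end{lemma}

\begin{proof}
We first build a prism. Let $v_1,v_2,v_3$ be pairwise independent vectors with sum zero, and let $\Pi_j\perp v_j$ be planes without a common line. They meet pairwise in three parallel lines. Choose points $q_j$ on these lines so that $q_j,q_{j+1}\in\Pi_j$. If $a\ne0$ is parallel to the lines,ize the vectors $a\times(q_{j+1}-q_j)$: they are nonzero multiples of the $v_j$ with sum zero, so after rescaling $a$ they equal the $v_j$.

The prism has a lid, which is the triangle $q_1q_2q_3$ translated by $\tau a$. Its $j$th wall is the parallelogram joining the $j$th side of the lid to the fixed segment $[q_j,q_{j+1}]+z_ja$. A degenerate triangle in the common line is inserted between consecutive walls. The result is a disc whose boundary does not move. Its three walls can be placed in either cyclic order, and after replacing $a$ by $-a$ if necessary, wall $j$ has vector area $(\tau-z_j)v_j$. Taking $z_j=-1$ or $z_j=2$, we can give each wall either of its two possible normals.

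Now choose vectors $b_0,\dots,b_k=b_0$ with $b_i-b_{i-1}=m_in_i$, with $b_0$ generic. Choose generic planes $\Pi_i\perp b_i$, indexed cyclically. Let the $i$th prism have the rates $m_in_i,\,-b_i,\,b_{i-1}$ and the planes $n_i^\perp,\,\Pi_i,\,\Pi_{i-1}$. Give its first wall the normal $n_i$, and give the two walls that lie in $\Pi_i$ a common normal.

Arrange the $k$ prisms in a ring inside the disc, with their first walls facing outward. Join the two walls in $\Pi_i$ by an arc mapped to a segment of $\Pi_i$. They then form a pool of constant vector area. Join the first wall of each prism to the boundary of the disc by an arc mapped to a segment ending at $0$; this gives the ports. The arcs can be taken disjoint and attached at fixed vertices. Triangulate the rest of the disc and send all remaining vertices to $0$. This part does not depend on $\tau$. Finally, the generic choices stay valid under small changes of the list, which gives the last assertion.
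\end{proof}

\subsection{Proof of the exchange theorem}
\begin{proof}[Proof of Theorem \ref{thm:exchange}]
By continuity and the triangle inequality, we may discard finitely many times and work on short compact intervals. By Lemma \ref{lem:perturb}, with each member of $\mathcal F$ as a pool, we may assume that all triangles are nondegenerate; each $m_\Delta$ is shared equally among the six parts of $\Delta$. We may further assume that each of the finitely many semialgebraic functions occurring below is analytic, and either never zero or identically zero. In the latter case the corresponding port, wire or bucket is omitted.

\emph{Step 1: routing along the edges.} Assign to each $\Delta\in\mathcal F$ one of its vertices. For a vertex $p$ with position $x_p$, let $s_p$ be the sum of the vectors $m_\Delta n_\Delta$ assigned to it. Since $x\cdot n_\Delta$ is constant on $P_t(\Delta)$, \eqref{eq:balance} gives
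\begin{equation}\label{eq:sp}
\sum_ps_p=0,\qquad\sum_px_p\cdot s_p=0 .
\end{equation}
Orient the edges. We claim that there are vectors $j_e$, each orthogonal to the image of the edge $e$, such that
\begin{equation}\label{eq:kirch}
\sum_{e\text{ entering }p}j_e-\sum_{e\text{ leaving }p}j_e=s_p\qquad\text{for every vertex }p .
\end{equation}
The annihilator of the range of the left-hand side consists of the families $(\xi_p)$ for which $\xi_p-\xi_{p'}=c_e(x_p-x_{p'})$ on every edge $e=pp'$, with scalars $c_e$. Summing around a nondegenerate triangle shows that its three scalars agree. As $M$ is connected, all the $c_e$ agree, so $\xi_p=b+cx_p$. By \eqref{eq:sp}, these families annihilate $(s_p)$, which proves the claim. We take the solution of least norm, which is semialgebraic in $t$.

\emph{Step 2: the circuit.} Pass to the thickened path. We graft buckets, scaled by a small factor $r$, into the vertex discs. They come in \emph{twin pairs}, that is, two copies of the same bucket, one of which fills while the other empties. On a time slot $[t_0,t_0+r^2]$, their parameters are $\tau=(t-t_0)/r^2$ and $1-\tau$. The $i$th port of the filling copy thus absorbs area at the rate $m_i$, and that of the emptying copy emits area at the same rate. We connect ports by arcs in $M$, called \emph{wires}.

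A \emph{converter} for $(m,n)$ is a bucket for the list
\[
(m,n),\quad(-m\,n\cdot\e_1,\e_1),\quad(-m\,n\cdot\e_2,\e_2),\quad(-m\,n\cdot\e_3,\e_3),
\]
where $\e_1,\e_2,\e_3$ is the standard basis. We install two kinds of pairs.
\begin{itemize}
\item For each normal $n$ occurring in $\mathcal F$, choose a reference face with this normal. For every other $\Delta\in\mathcal F$ with normal $n$, take twin converters for $(m_\Delta,n)$. Place the emptying one at the vertex assigned to $\Delta$, and wire its first port to $\Delta$. Attach the filling one in the same way to the reference face. By \eqref{eq:balance}, every face of $\mathcal F$, including the reference face, then receives area at its prescribed rate.
\item For each edge $e$, take twin converters for $(|j_e|,j_e/|j_e|)$. Place the emptying one at the tail of $e$ and the filling one at its head, and wire their first ports together through the band. Since $j_e$ is orthogonal to the edge, the wire and both ports lie in one plane.
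\end{itemize}
Placing each converter next to the point where its wire enters the vertex disc, we keep these wires from crossing.

In each vertex disc, and for $l=1,2,3$, join the remaining ports with normal $\e_l$ by a star of wires. All of them lie in the plane $x_p+\e_l^\perp$, and their rates add up to zero by \eqref{eq:kirch}. The stars can be drawn to avoid the buckets and the earlier wires, but different stars may cross.

Suppose that two wires cross transversally, one carrying area with normal $n$ at the rate $m$ from west to east, and the other carrying $(m',n')$ from north to south. Here $n\perp n'$, so $c=-mn-m'n'\ne0$. Replace the crossing by twin buckets for the list $(m,n),(m',n'),(|c|,c/|c|)$. Put the filling copy in the northwest, joined to the western and northern wires. Put the emptying copy in the southeast, joined to the eastern and southern wires. Join their third ports to each other. The cyclic orders of the ports at the two copies agree, and no crossing remains. The mirror image configuration is treated in the same way.

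We now have a system of disjoint pools. In every pool that contains no face of $\mathcal F$, the changes of area due to $\tau$ cancel. The vector area of such a pool has size comparable to $r^2$ and time derivative $O(r^2)$, so it contributes $O(r)$ to the speed. The pool of a face $\Delta\in\mathcal F$ has vector area $w_\Delta+O(r^2)$, with derivative $\dot w_\Delta-m_\Delta n_\Delta+O(r^2)$. The other triangles of the buckets have vector areas of the form $r^2w(t)$, with $w$ independent of $r$ and $\tau$. Summed over all time slots, the pooled length is therefore the integral in the theorem plus $O(r)$.

\emph{Step 3: resetting.} At the end of each slot we stop the time $t$ and transfer the content of each full bucket to its empty twin. We show that this has pooled length zero.

A \emph{mirror} of a bucket is a bucket for the same list in reverse order. Suppose that a bucket and a mirror are grafted into one connected open set on which the underlying map is constant. Their corresponding ports can then be joined by disjoint wires. If one empties while the other fills, all pools have constant vector area, so the transfer is free. The wires of Step 2 are not used as pools during this operation and may be crossed.

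For each twin pair, fix an edge path between the two vertices carrying it. Install an additional empty copy of the bucket at each intermediate vertex, and an empty mirror in each band along the path. If the two vertices coincide, one mirror in their vertex disc suffices. By deforming the band within its edge, we can make the underlying map equal to either endpoint on the disc of the mirror and on a corridor leading to the corresponding vertex disc. Passing linearly from one of these maps to the other merely translates the mirror and is free. The content of a full bucket can thus be handed along the path to its twin, leaving all auxiliary buckets empty again.

During the time slots, the auxiliary buckets follow the parameter $t$ at a total cost $O(r)$. Installing all buckets at the start and removing them at the end, by scaling, also costs $O(r)$. All polyhedra used are $\varrho$-close to the original path when $r$ is small, so they lie in $\U$. We conclude by Proposition \ref{prop:poly}(2), letting $r\to0$.
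\end{proof}

\begin{example}[Three cubes]
Graft three parallel cubes with sides $a_i(t)$ into a constant map. If $\sum a_i^2$ and $\sum a_i^3$ are constant, then $m_\Delta=\dot A_\Delta$ satisfies \eqref{eq:balance}, and the deformation can be followed at no cost.
\end{example}

\section{The relaxed elastic length}\label{sec:relax}

\begin{theorem}[Relaxation]\label{thm:main}
Let $(f_t)_{t\in[0,1]}$ be a regular homotopy.
\begin{enumerate}
\item If $g^k$ are regular homotopies with $\sup_t\varrho(g^k_t,f_t)\to0$, then $\liminf_kL(g^k)\ge L_\red(f)$.
\item There is such a sequence for which $g^k_0=f_0$, the map $g^k_1$ is a reparametrization of $f_1$, and $L(g^k)\to L_\red(f)$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:main}
A regular homotopy is a uniform $\varrho$-limit of regular homotopies whose lengths tend to zero if and only if its area measure and its volume are constant. For every open set $\Omega\subset\R^3$ and all immersions $f_0,f_1$ into $\Omega$, the infima of $L$ and of $L_\red$, over regular homotopies in $\Omega$ from $f_0$ to a reparametrization of $f_1$, are equal.
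\end{corollary}

The corollary is immediate from the theorem, since $L_\red\le L$ and since $|\dot f|_\red=0$ exactly when $\dot\mu=0$ and $\dot V=0$.

\subsection{The lower bound}
\begin{proof}[Proof of Theorem \ref{thm:main}(1)]
For $\phi\in C^\infty(S^2)$ and $c\in\R$, put $\xi(x,n)=\nabla\tilde\phi(n)+\frac c2x$ and
\[
N_f(\phi,c)^2=\int\big(|\xi\times n|^2+\delta^{-2}(\xi\cdot n)^2\big)\,d\nu_f .
\]
By \eqref{eq:id}, \eqref{eq:red} and Hilbert space duality,
\[
|\dot f|_\red=\sup\big\{\langle\phi,\dot\mu\rangle+c\dot V:\ N_f(\phi,c)<1\big\}.
\]
Thus $|\dot f|_\red$ is a bounded lower semicontinuous function of $t$. Given $\eps>0$, choose a continuous strict minorant of it whose integral exceeds $L_\red(f)-\eps$. Near each time, some fixed admissible pair $(\phi,c)$ gives a value above this minorant. A partition of unity then yields a smooth family $(\phi_t,c_t)$ with
\[
N_{f_t}(\phi_t,c_t)<1,\qquad \int_0^1\big(\langle\phi_t,\dot\mu_t\rangle+c_t\dot V_t\big)\,dt\ge L_\red(f)-\eps .
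\]
For large $k$ we have $N_{g^k_t}(\phi_t,c_t)<1$ for all $t$, so the corresponding integral for $g^k$ is at most $L(g^k)$. After an integration by parts in $t$, this integral depends only on the area measures and the volumes, which converge uniformly. This proves the claim.
\end{proof}

\subsection{The upper bound}
We cover the surface with small tiles, which move according to the minimizer in \eqref{eq:red} instead of following the surface. The gaps between them are filled with faces parallel to the coordinate planes, whose area is supplied by Theorem \ref{thm:exchange}. At short intervals, the same theorem moves the area of the tiles to places where their normals fit the surface again.

\begin{proof}[Proof of Theorem \ref{thm:main}(2)]
It suffices to prove
\begin{equation}\label{eq:goal}
d_\U(f_0,f_1)\le L_\red(f)
\end{equation}
whenever the path lies in $\U$. Indeed, we can then apply \eqref{eq:goal} on short time intervals, with $\U$ a small $\varrho$-ball, and concatenate. We take $f_*=f_0$.

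Extend the path at both ends by linear homotopies to fine interpolants of $f_0$ and $f_1$. By Proposition \ref{prop:poly}(3), it is enough to prove \eqref{eq:goal} for a smooth path of piecewise immersions, on a triangulation $T$, whose endpoints are polyhedra on $T$.

We use small parameters in the order
\[
\eps,\quad\theta,\quad\eta,\quad h,\quad\beta,\quad1/N,\quad s,\quad1/K,
\]
each being sufficiently small in terms of its predecessors. The numbers $1/\theta$, $1/h$, $N$, $1/s$ and $K$ are integers. We write $o(1)$ for errors that tend to zero when $h,\dots,1/K$ are sent to zero in this manner. Constants $C$ may depend on the path, but they depend on the parameters only as indicated by subscripts.

\emph{Step 1: the velocity field.} The minimizer in \eqref{eq:red} is a limit of projections onto finite-dimensional spans. It is therefore measurable in $t$, and it lies in $L^2([0,1]\times M)$. Approximating it, we obtain a continuous field $u_t(y)$ such that
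\[
\int_0^1\|u_t\|\,dt\le L_\red(f)+\eta,\qquad\int_0^1\err(t)\,dt\le\eta,
\]
where
\[
\err(t)=\sup_{\|\phi\|_{C^2}\le1}\Big|\int_M\nabla\tilde\phi(w)\cdot(u-\dot w)\Big|+\Big|\int_Mf\cdot(u-\dot w)\Big| .
\]
The function $\err$ is continuous, and linear test functions show that $|\int_Mu_t|\le C\err(t)$. Terms $O(h^2)$ below may depend on $u$.

Let $\rho$ be a smooth probability density on $SO(3)$, supported within distance $\theta$ of the identity. Partition $S^2$ into sets $E_j$ of positive area, with null boundaries and diameters at most $\beta$, and pick $n_j\in E_j$. The functions $\phi_j(n)=\int1_{E_j}(Rn)\rho(R)\,dR$ are integrals over $E_j$ of a fixed smooth kernel, so $\|\phi_j\|_{C^2}\le C_\theta|E_j|$. By Taylor's formula,
\begin{equation}\label{eq:mismatch}
\Big|\int_M\tilde\phi_j(w_t+hu_t)-\int_M\tilde\phi_j(w_{t+h})\Big|\le C_\theta|E_j|\,\big(h\err(t)+O(h^2)\big).
\end{equation}

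\emph{Step 2: tiles.} Call the triangles $a$ of the $(1/s)$-fold subdivision of $T$ \emph{cells}. Let $y_a$ be the barycenter of $a$ and $|a|$ its background area. Give each cell a rotation $R_a$ in the support of $\rho$ and a \emph{batch} number $b_a\in\{1,\dots,N\}$. We choose these so that, as $s\to0$, the points $(y_a,R_a,b_a)$ with weights $|a|$ equidistribute with respect to the product of $dy$, $\rho\,dR$ and the uniform probability on batches. Independent random choices achieve this.

Let $P_t$ be the interpolant of $f_t$ on the cells, and subdivide each cell $(1/\theta)$-fold. The interior vertices span a concentric triangle, the \emph{tile}, which fills the fraction $\theta'=(1-3\theta)^2$ of the cell. The remaining triangles, at most $6/\theta$ in number, form the \emph{collar}.

A \emph{state} consists of a time $t$, vectors $z_a$ within $C\theta$ of $w_t(y_a)$, and numbers $\lambda_a\in[0,1]$, which equal $1$ unless stated otherwise. It defines a polyhedron as follows. The vertices on the boundary of each cell keep their positions under $P_t$. To the interior vertices of $a$ we apply the similarity about the barycenter of $P_t(a)$, composed of the smallest rotation and a scaling, that gives the tile the vector area $\theta'\lambda_a|a|z_a$. The collar triangles then have diameter at most $C\theta s$ if $\lambda_a=1$, and at most $Cs$ in any case.

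\emph{Step 3: making the collars cubical.} Subdivide everything $K$-fold. Identify each collar triangle with the lattice triangle with corners $(0,0),(K,0),(0,K)$, and let $Q$ be the affine map which is given on it. For $l=1,2,3$, let $\chi_l:\mathbb Z^2\to\mathbb Z^2$ round each coordinate down to an integer congruent to $l$ modulo $3$. Move every interior lattice point $p$ to
\[
\big(Q^1(\chi_1p),\ Q^2(\chi_2p),\ Q^3(\chi_3p)\big).
\]
This operation is linear in $Q$. On each unit square at least one $\chi_l$ is constant. Hence each small triangle not touching the boundary of its collar triangle lies in a plane orthogonal to some $\e_l$, with $l$ independent of $Q$. We call such triangles \emph{cubical}.

The area of the modified collar triangle is at most $C$ times its former diameter squared. At most two batches will have $\lambda_a<1$ at any time, so the collars always have total area at most $C\theta$. Each collar triangle contains $O(K)$ small triangles that touch its boundary. Along a fixed path of maps $Q$, their vector areas are $K^{-2}$ times paths from a finite list independent of $K$. Their contribution to the length is thus $O(K^{-1/2})$, and the total variation of their vector areas is $O(1/K)$. We absorb both into $o(1)$.

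\emph{Step 4: the path.} Starting from $f_0$, first make the collars cubical by a linear homotopy. Up to scaling, the moving triangles follow paths from a finite list which is independent of all parameters, because $f_0$ is affine on the triangles of $T$. They fill a fraction $O(\theta)$ of $M$, so this costs at most $C\sqrt\theta$. We undo the operation in the same way at the very end.

In between, we move linearly to the state $(0;R_aw_0(y_a))$. Then, for $t=0,h,\dots,1-h$, we perform the following phases.
\begin{enumerate}
\item \emph{Motion.} Move linearly from $(t;R_aw_t(y_a))$ to $\big(t+h;R_a(w_t+hu_t)(y_a)\big)$.
\item \emph{Rounding.} Move linearly to the state in which each $z_a$ with direction in $E_j$ is replaced by $|z_a|n_j$. Call these tiles \emph{old}. The tiles obtained by rounding $R_aw_{t+h}(y_a)$ in the same way are called \emph{new}.
\item \emph{Replacement.} Shrink the old tiles of batch $1$ to points. Next perform $N-1$ \emph{rounds}. In round $b$, the new tiles of batch $b$ grow with $\lambda_a=\lambda$, while the old tiles of batch $b+1$ shrink with $\lambda_a=1-\lambda$, for $0\le\lambda\le1$. Finally grow the new tiles of batch $N$.
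\item \emph{Unrounding.} Move linearly to $(t+h;R_aw_{t+h}(y_a))$.
\end{enumerate}
At time $1$ we return the tiles linearly to their positions in $f_1$.

Call a tile \emph{free} while it changes in a round. We bound the length contributed by the tiles at all other times. The first and last moves cost $C\theta$. Rounding and unrounding cost $C\beta/h$ in total, and the first and last batches cost $C/(h\sqrt N)$. In a motion phase, parametrized by a unit interval, the vector area of a tile changes at the rate $\theta'|a|\,(hR_au_t(y_a)+O(h^2))$. As $|u|_w$ is invariant under rotations, the total is at most
\begin{equation}\label{eq:tiles}
L_\red(f)+\eta+C\theta+o(1).
\end{equation}

\emph{Step 5: the defects.} We want to supply the cubical triangles and the free tiles by Theorem \ref{thm:exchange}. Three quantities measure the failure of \eqref{eq:balance}. Integrals without a domain run over the time of the whole path between the two cubical homotopies.

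First, let $D_j$ be the rate of change of the total area of the free tiles with normal $n_j$. It is constant in each round. By equidistribution, its absolute value tends, as $s\to0$, to $\theta'/N$ times the left-hand side of \eqref{eq:mismatch}. Therefore
\begin{equation}\label{eq:d1}
\int\sum_j|D_j|+\int\Big(\sum_j\frac{D_j^2}{\theta|E_j|}\Big)^{1/2}\le C_\theta\eta+o(1).
\end{equation}

Second, let $\mathbf c$ be the total vector area of the cubical triangles. Up to the negligible triangles of Step 3, it is the negative of the total vector area of the tiles. In a motion phase the latter changes at the rate $\theta'h\bar R\int_Mu_t+O(h^2)$, up to an error that vanishes with $s$, where $\bar R=\int R\rho(R)\,dR$. In a round it changes at the rate $\sum D_jn_j$. Hence
\begin{equation}\label{eq:d2}
\int|\dot{\mathbf c}|\le C\theta+C_\theta\eta+o(1).
\end{equation}

Third, let $G=\sum x_\Delta\cdot\dot w_\Delta$, summed over the cubical triangles and the triangles of the free tiles. In each phase, the total variation of the vector areas within one cell is at most $C_\theta s^2$, uniformly in $K$. At the cost of an error $o(1)$, we may therefore replace $x_\Delta$ by the barycenter of the three corners of its cell. The vector areas of all triangles in a cell add up to that of the triangle spanned by its corners. So the rounds contribute only $o(1)$, while in a motion phase, up to errors of total size $o(1)$,
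\[
G=h\Big(\int_Mf_t\cdot\dot w_t-\theta'\int_Mf_t\cdot\bar Ru_t\Big)+O(h^2).
\]
In the remaining moves the corners are fixed, and the total variation of the vector areas of the tiles is at most $C\theta+o(1)$. Since $|\theta'\bar R-I|\le C\theta$, we obtain
\begin{equation}\label{eq:d3}
\int|G|\le C\theta+\eta+o(1).
\end{equation}

\emph{Step 6: absorbing the defects.} Thicken the path and graft the following pillows, with equilateral faces, next to one vertex.
\begin{itemize}
\item For each $j$, a pillow with normals $\pm n_j$ and faces of area $\theta|E_j|$.
\item For each $l$, a pillow with normals $\pm\e_l$ and faces of area $C_0\theta-A_l^-$, where $A_l^-$ is the current area of the cubical triangles with normal $-\e_l$. We take $C_0$ large enough for this to be at least $\theta$.
\item Two pillows with normals $\pm\e_3$ and faces of area $\eps^2$, lying in planes at distance $\eps$.
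\end{itemize}
Creating and removing them by scaling costs $C(\eps+\sqrt\theta)$. For small parameters, the entire path is $\varrho$-close to the original one and lies in $\U$.

Put $m_\Delta=\dot A_\Delta$ on the cubical triangles, the free tiles and the faces of the pillows. Then subtract $D_j$ on the face with normal $n_j$ of the $j$th pillow of the first kind, and subtract $\dot{\mathbf c}\cdot\e_l$ on the face with normal $\e_l$ of the $l$th pillow of the second kind. The first condition in \eqref{eq:balance} now holds. The two faces of a pillow are coplanar and opposite, so the work equals $G+O(\sum|D_j|+|\dot{\mathbf c}|)$. We cancel it by assigning opposite rates to the two faces with normal $\e_3$ of the last two pillows.

Apply Theorem \ref{thm:exchange} on the finitely many intervals on which the normals of these triangles are constant. Apart from \eqref{eq:tiles} and negligible triangles, only the corrections on the pillows contribute. They add at most
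\[
C\int\Big(\sum_j\frac{D_j^2}{\theta|E_j|}\Big)^{1/2}+\frac C{\sqrt\theta}\int|\dot{\mathbf c}|+\frac C{\eps^2}\int\Big(|G|+\sum_j|D_j|+|\dot{\mathbf c}|\Big).
\]
Combining this with \eqref{eq:tiles}--\eqref{eq:d3} yields
\[
d_\U(f_0,f_1)\le L_\red(f)+C\eps+C_\eps\sqrt\theta+C_{\eps,\theta}\,\eta+o(1),
\]
and \eqref{eq:goal} follows.
\end{proof}

\section{Surfaces in a ball: connection with the constrained WFR distance}\label{sec:ball}

In this section $\U$ is the set of maps into the open ball $B_R$ centered at the origin, and we write $d_R$ for $d_\U$.

\begin{theorem}[Surfaces in a ball]\label{thm:ball}
Let $f_0,f_1$ be regularly homotopic immersions with images in $B_R$, with areas $A_0,A_1$ and signed volumes $V_0,V_1$. Then $d_R=d_R(f_0,f_1)$ satisfies
\begin{align}
\W(\mu_{f_0},\mu_{f_1})\le d_R&\le \W(\mu_{f_0},\mu_{f_1})+\frac{9\delta}{R}\Big(\frac{|V_0|}{\sqrt{A_0}}+\frac{|V_1|}{\sqrt{A_1}}\Big),\label{eq:b1}\\
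|V_1-V_0|&\le\frac R2\max(1,\delta^{-1})\Big(\sqrt{A_0}+\frac{d_R}{2\delta}\Big)\,d_R .\label{eq:b2}
\end{align}
\end{theorem}

We will use Minkowski's theorem \cite{Sch}: a finitely supported, closed, spanning measure is the area measure of a convex polytope, which is unique up to translation.

\begin{lemma}\label{lem:same}
Let $P,P'$ be polyhedra in $B_R$ with the same spanning area measure $\mu$, of total mass $A$. Then
\[
d_R(P,P')\le\frac{9\delta}{R\sqrt A}\big(|V(P)|+|V(P')|\big).
\]
\end{lemma}

\begin{proof}
Thicken both polyhedra on a common triangulation and fix a vertex disc. Let $Q$ be the boundary of a convex polytope with area measure $\mu$. Choose a unit vector $\e$ with $I=\int(n\cdot\e)^2d\mu\ge A/3$, and let $0<R'<R$.

For $0\le t\le1$, contract $P^\sharp$ by the factor $\sqrt{1-t}$ toward its value on the disc. At the same time, graft into the disc $N$ copies of $R'\e+\sqrt{t/2N}\,Q$ and $N$ copies of $-R'\e+\sqrt{t/2N}\,Q$. For large $N$ this path lies in $B_R$. Its normals and its area measure are constant, and its volume is
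\[
V_t=(1-t)^{3/2}V(P)+t^{3/2}V(Q)/\sqrt{2N}.
\]
Put $m_\Delta=\dot A_\Delta$ on the faces of $P$, and $m_\Delta=\dot A_\Delta\mp\alpha(t)(n_\Delta\cdot\e)A_\Delta$ on the copies at $\pm R'\e$. The first condition in \eqref{eq:balance} holds. The work is $2\dot V_t-\alpha R'tI$, and we choose $\alpha$ so that it vanishes. The bound in Theorem \ref{thm:exchange} is then
\[
\int_0^1\delta|\alpha|\sqrt{tI}\,dt=\frac{2\delta}{R'\sqrt I}\int_0^1\frac{|\dot V_t|}{\sqrt t}\,dt\le\frac{3\sqrt3\,\pi}{2}\,\frac{\delta\,|V(P)|}{R'\sqrt A}+O(N^{-1/2}).
\]
The initial polyhedron differs from $P^\sharp$ by a motion of degenerate triangles, which is free. The final polyhedron differs in the same way from the one obtained from $P'$. As $3\sqrt3\,\pi/2<9$, the lemma follows on letting $N\to\infty$ and $R'\to R$.
\end{proof}

A finite tuple $(w_i)$ of vectors \emph{represents} the measure with mass $|w_i|$ at $w_i/|w_i|$. This measure is closed exactly when $\sum w_i=0$. Paths of tuples have the length $\int(\sum|\dot w_i|^2_{w_i})^{1/2}dt$.

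Let $\W_0\le\W$ be the distance defined without the closure constraint. We recall two known facts \cite{LMS,CPSV,GGV}. First, $\W_0$ metrizes weak convergence. Second, $\W_0^2$ is the least quadratic cost of a coupling of lifts of the two measures to the cone $(\R^3,|\cdot|_w)$. For finitely supported measures, pairs with the same two directions can be merged, so this gives
\[
\W_0(\mu,\mu')^2=\min\sum_i\operatorname{dist}(w_i,w_i')^2,
\]
the minimum being over finite tuples that represent $\mu$ and $\mu'$.

\begin{lemma}\label{lem:tuples}
Let $\mu,\mu'$ be finitely supported, closed and spanning. Then they are joined by a finite chain of straight segments of tuples, of total length arbitrarily close to $\W(\mu,\mu')$ or smaller. All tuples represent closed spanning measures, and each segment starts at the measure at which the previous one ends.
\end{lemma}

\begin{proof}
Fix $\eps>0$, and let $\sigma$ be the measure represented by the six vectors $\pm\eps\e_l$. Consider two finitely supported closed measures $\kappa,\kappa'$ with $\ell=\W_0(\kappa,\kappa')$ small. Join optimal tuples by cone geodesics $w_i(t)$. Splitting a pair into two if necessary, we may assume that each geodesic either avoids $0$ or has the form $t^2w$ or $(1-t)^2w$. The Christoffel symbols of the cone are homogeneous of degree $-1$, so $|\ddot w_i|\le C|\dot w_i|^2_{w_i}$. The sum $S=\sum w_i$ vanishes at both ends, and hence $|S|,|\dot S|\le C\ell^2$.

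Append the six vectors $\pm\eps\e_l$ and subtract $S$ from one of them. For $\ell^2\ll\eps$ this gives a closed spanning path from $\kappa+\sigma$ to $\kappa'+\sigma$, of length at most $\ell+C\ell^2/\sqrt\eps$. Its polygonal interpolants are closed and spanning, and their lengths converge to its length.

Now sample an almost optimal path for $\W(\mu,\mu')$ at closely spaced times. Replace each intermediate measure by a finitely supported closed one, represented by its first moments on the sets of a fine partition of $S^2$. The sum of the consecutive distances $\ell$ is then at most $\W(\mu,\mu')+\eps$, and their maximum is as small as we wish. We join consecutive measures as above. Adding $\sigma$ at the start and removing it at the end costs $C\sqrt\eps$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ball}]
The lower bound in \eqref{eq:b1} is \eqref{eq:chain}. Along a path in $B_R$ with total area $A_t$, identity \eqref{eq:id} and the Cauchy-Schwarz inequality give
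\[
|\dot V|\le\tfrac R2\max(1,\delta^{-1})\sqrt{A_t}\,\|\dot w\|,\qquad\Big|\frac d{dt}\sqrt{A_t}\Big|\le\frac{\|\dot w\|}{2\delta}.
\]
This proves \eqref{eq:b2}.

For the upper bound in \eqref{eq:b1}, Proposition \ref{prop:poly}(3) and \eqref{eq:chain} allow us to replace $f_0,f_1$ by fine interpolants $P_0,P_1$. Take a chain from Lemma \ref{lem:tuples} between their area measures. Along each segment, the Minkowski polytopes, translated so that the minimum of each coordinate is zero, form a semialgebraic family. Their diameters are bounded. Indeed, their areas are bounded and the areas of all their plane projections are bounded below, so a large diameter would force them to contain a triangle of large area.

We may therefore cut the chain into finitely many intervals, on the interior of each of which the combinatorial type is constant. On each interval the vertices extend continuously to the endpoints. Triangulating the facets gives a path $Q_t$ of polyhedral spheres, in which the open facets are pools. Its pooled length is at most the length of the tuples, because merging vectors with the same direction does not increase the speed.

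Graft $N$ copies of $Q_t/\sqrt N$ into the zero map. This changes neither the area measure nor the pooled length. For large $N$ the resulting paths lie in $B_R$, and their volumes are $O(N^{-1/2})$. We connect consecutive paths to each other, and the first and the last to $P_0$ and $P_1$, by Lemma \ref{lem:same}. Letting $N\to\infty$ proves \eqref{eq:b1}.
\end{proof}

If both signed volumes vanish, \eqref{eq:b1} gives $d_R=\W$ in every ball that contains the two surfaces. If instead the area measures agree and the volumes differ, then \eqref{eq:b1} and \eqref{eq:b2} show that $d_R$ has exact order $1/R$.

\begin{example}[Eversion of the sphere]
Let $f_0$ be the inclusion of the unit sphere and let $f_1=-f_0$. These immersions are regularly homotopic by Smale's theorem \cite{Sm}. They have the same vector area density, and their volumes are $\pm4\pi/3$. Hence, for $R>1$, the infimum of the elastic lengths of the eversions inside $B_R$ lies between $c/R$ and $C/R$, with positive constants depending only on $\delta$. The sphere can thus be turned inside out at arbitrarily small cost, but only through surfaces that reach arbitrarily far away.
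\end{example}

\end{document}
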